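\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title[Nearly closest zonotopes in arbitrary dimension]{On Finding a Nearly Closest Zonotope to a Polytope in Arbitrary Dimension}
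\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be a polytope with $m\ge2$ vertices in a Euclidean space of any dimension, and let $\delta(P)$ be its Hausdorff distance from the set of zonotopes of all ranks. We show that, for $0<\eta\le1$, a zonotope at distance $\Delta$ from $P$ lies within $(\sqrt{\pi/2}+\eta)\Delta$ of a flat of dimension $O(\eta^{-2}\log m)$. For each fixed $\alpha>1+\sqrt{\pi/2}$, this leads to a deterministic quasi-polynomial algorithm which, given the rational vertices of $P$, finds a zonotope within $\alpha\delta(P)$ of $P$. The constant $1+\sqrt{\pi/2}$ is a sharp threshold for the size of such a zonotope: in the worst case it needs $m^{\Theta(\log m)}$ vertices when $\alpha$ is above the threshold, and exponentially many when $\alpha$ is below it. We also show that, with the dimension part of the input, approximating $\delta(P)$ within some constant factor greater than one is NP-hard.
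\end{abstract}

\maketitle

A zonotope of rank at most $n$ is a set of the form
\[ Z=c+[-g_1,g_1]+\dots+[-g_n,g_n]\subset\R^d. \]
We call $c$ its center and the $g_j$ its generators. For a polytope $P\subset\R^d$, let $d_P(Z)=d(P,Z)$ be the Euclidean Hausdorff distance between $P$ and $Z$. Torres \cite{Tor24} posed the problem of minimizing $d_P$ over zonotopes of rank $n$, and studied it by local methods. We write
\[ \delta_n(P)=\min\{d_P(Z): Z \text{ has rank at most } n\},\qquad \delta(P)=\inf_n\delta_n(P), \]
and we call $Z$ \emph{$\alpha$-optimal} if $d_P(Z)\le\alpha\,\delta(P)$. Such a zonotope competes with all ranks at once. We ask how complicated it has to be, and how quickly it can be found, when $P$ has $m$ vertices and $d$ is unbounded. The answers involve the constant
\[ \alpha_*=1+\sqrt{\pi/2}=2.2533\ldots \]

A zonotope of dimension $k$ has at least $2^k$ vertices, so if $P$ is itself a zonotope then $\dim P\le\log_2m$. In Section \ref{sec:ellipsoid} we prove a stable form of this fact, with the best possible constant. It allows us to search for $Z$ in dimension $O(\log m)$, whatever $d$ is, at the cost of a factor arbitrarily close to $\alpha_*$.

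\section{Motivation and Previous Work}

Zonotopes serve as substitutes for other polytopes in collision detection \cite{GNZ03}, and Hausdorff approximation by zonotopes controls the error in pruning ReLU networks \cite{MSRM22}. In the second application the dimension is large. The subgradient method of \cite{Tor24} then meets two obstacles. It has no guarantee relative to the global minimum. Also, each step evaluates $d_P(Z)$ by solving a quadratic program for every vertex of $P$ and of $Z$, and $Z$ has at least $2^{\dim Z}$ vertices. Evaluation is in fact hard. When $P=\{c\}$, the number $d_P(Z)$ is the $\ell_\infty\to\ell_2$ norm of the generator matrix, which is NP-hard to approximate within any constant factor below $\sqrt{\pi/2}$ \cite{BRS17}. See \cite{Kon14,ERRS26} for related distance and containment problems.

The closest positive result we know in unbounded dimension concerns the case $\delta(P)=0$. Deza and Pournin \cite{DP22} decide in polynomial time, from the vertices of $P$, whether $P$ is a zonotope, and if so they recover its generators. In fixed dimension, Guibas, Nguyen and Zhang \cite{GNZ03} find small enclosing zonotopes by optimizing over a finite set of generator directions.

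There is also a large literature on reducing the rank of a zonotope \cite{BLM89,Tal90,RR26}. The error there is a fraction of the size of the body, while ours must be comparable to $\delta(P)$, which can be arbitrarily smaller. Similarly, the work of Figiel, Lindenstrauss and Milman \cite{FLM77} implies that a symmetric polytope with $m$ vertices at bounded Banach--Mazur distance from a zonotope has dimension $O(\log m)$. Schneider \cite{Sch01} studied this kind of approximation for the cross-polytope. For the Hausdorff distance, $P$ can have large dimension however small $\delta(P)>0$ is, and one has to find out which directions can be discarded.

Our first result describes the size of an $\alpha$-optimal zonotope. Let $\nu_\alpha(m)$ be the least integer such that every polytope with at most $m$ vertices, in any dimension, has an $\alpha$-optimal zonotope with at most $\nu_\alpha(m)$ vertices. Throughout, $m\ge2$. In the next two theorems the implied constants depend only on the fixed parameter $\alpha$ or $\eta$.

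\begin{thm}\label{thm:size}
Fix $\alpha>1$. Every polytope with $m$ vertices has an $\alpha$-optimal zonotope of rank $m^{O(1)}$. Moreover:
\begin{enumerate}
\item If $\alpha>\alpha_*$, this zonotope can also be taken to have dimension $O(\log m)$, and $\nu_\alpha(m)=m^{\Theta(\log m)}$.
\item If $\alpha<\alpha_*$, dimension $\Omega(m)$ can be necessary, and $2^{\Omega(m)}\le\nu_\alpha(m)\le2^{O(m\log m)}$.
\end{enumerate}
\end{thm}

In computational statements, $P$ is given by its $m$ rational vertices, $N$ is the bit length of the input, and the dimension is part of the input. A zonotope is returned as a center and a list of generators.

\begin{thm}\label{thm:alg}
There are deterministic algorithms for the following tasks.
\begin{enumerate}
\item For fixed $\alpha>\alpha_*$, find in time $N^{O(\log m)}$ a zonotope $Z$, of unrestricted rank, and a number $D$ with $d_P(Z)\le D\le\alpha\,\delta(P)$.
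\item For fixed $\eta>0$ and given integers $n,b\ge1$, find in time $(N+b)^{O(n^2)}$ a zonotope $Z$ of rank at most $n$ with $d_P(Z)\le(1+\eta)\delta_n(P)+2^{-b}$.
\item Find in polynomial time a flat $E$ of dimension $O(\log m)$ with the following property. For every $n$, if $Z\subset E$ is a closest zonotope of rank at most $n$ to the orthogonal projection of $P$ onto $E$, then $d_P(Z)\le\frac52\delta_n(P)$.
\end{enumerate}
\end{thm}

The factor in (1) cannot be brought arbitrarily close to $1$ unless NP has quasi-polynomial algorithms.

\begin{thm}\label{thm:hard}
There is an absolute constant $\alpha_0>1$ such that it is NP-hard to approximate $\delta(P)$ within the factor $\alpha_0$, and NP-hard to find an $\alpha_0$-optimal zonotope.
\end{thm}

Section \ref{sec:prelim} collects standard facts. We bound the dimension in Section \ref{sec:ellipsoid} and the rank in Section \ref{sec:generators}. Section \ref{sec:vertices} gives the two constructions that complete Theorem \ref{thm:size}. The algorithm is developed in Section \ref{sec:alg}, and Theorems \ref{thm:alg} and \ref{thm:hard} are proved in Section \ref{sec:complexity}.

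\section{Zonotopes and the Hausdorff Distance}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm, $\pi_A$ for orthogonal projection onto a flat $A$, and $h_K(u)=\max_{x\in K}\ip xu$ for the support function of a compact convex set $K$. Then
\begin{equation}\label{eq:support}
d(K,K')=\max_{\|u\|\le1}|h_K(u)-h_{K'}(u)|,\qquad h_Z(u)=\ip cu+\sum_j|\ip{g_j}u|.
\end{equation}
In particular, replacing each $g_j$ by $g_j'$ moves $Z$ by at most $\sum_j\|g_j-g_j'\|$. Projecting $Z$ onto the affine hull of $P$ increases neither its rank nor $d_P(Z)$. A polytope that is a limit of zonotopes is a zonotope \cite[Section 3.5]{Sch14}, so $\delta(P)=0$ exactly when $P$ is a zonotope.

Say that $g$ \emph{separates} $a$ and $b$ if $\ip ga\ip gb<0$. Formula \eqref{eq:support} gives
\begin{equation}\label{eq:second}
h_Z(a)+h_Z(b)-h_Z(a+b)=2\sum_{g_j\text{ separates }a,b}\min\big(|\ip{g_j}a|,|\ip{g_j}b|\big).
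\end{equation}

The vertices of $Z$ correspond to the regions of the arrangement of hyperplanes $g_j^\perp$. Any $n$ affine hyperplanes cut $\R^k$ into at most $(n+1)^k$ regions. So if $Z$ has dimension $k$ and rank $n$, then
\begin{equation}\label{eq:count}
2^k\le\#\{\text{vertices of }Z\}\le(n+1)^k.
\end{equation}

Finally, put $\kappa=\sqrt{2/\pi}$. This is the mean absolute value of a standard Gaussian, and $\alpha_*=1+1/\kappa$. If $\xi$ is a vector of independent standard Gaussians, or of independent random signs, then
\begin{equation}\label{eq:max}
\E\max_{i\le M}\ip{a_i}\xi\le\sqrt{2\ln M}\,\max_{i\le M}\|a_i\|.
\end{equation}

\section{The Enclosing Ellipsoid}\label{sec:ellipsoid}

In this section we enclose $Z$ in an ellipsoid with few long axes. The method is a change of density in the manner of Lewis \cite{Lew78}, with a potential that ignores the short axes. The constant $\sqrt{\pi/2}$ enters as it does in the little Grothendieck inequality \cite{Pis12}.

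\begin{thm}\label{thm:flat}
Let $P$ have at most $m$ vertices, let $Z$ be any zonotope, and let $0<\eta\le1$. There is a flat $A$ of dimension at most $160\,\eta^{-2}\ln m$ such that
\[ \dist(z,A)\le\big(\sqrt{\pi/2}+\eta\big)\,d_P(Z)\qquad\text{for all }z\in Z. \]
In particular, $d_P(\pi_AZ)\le(\alpha_*+\eta)\,d_P(Z)$.
\end{thm}

\begin{proof}
Put $\Delta=d_P(Z)$. If $\Delta=0$, apply \eqref{eq:count}. So assume that $\Delta>0$, that $Z$ is centered at the origin, and that it has generators $g_1,\dots,g_n\ne0$ with $n\ge1$. For positive weights $w_j$ with sum $1$, define
\[ Q(w)=\sum_j\frac{g_jg_j^T}{w_j}. \]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ellipsoid}
h_Z(u)^2\le u^TQ(w)u\qquad\text{for all }u.
\end{equation}

We now choose the weights. Let $t=(1/\kappa+\eta/2)\Delta$ and $t'=(1/\kappa+\eta)\Delta$. Take a smooth function $\chi:\R\to[0,1]$ that equals $0$ up to $t^2$ and equals $1$ from $t'^2$ on. Set $\phi(\lambda)=\int_0^\lambda\chi(s)\,ds/s$. The largest eigenvalue of $Q(w)$ is at least $\|g_j\|^2/w_j$ for each $j$, so $\tr\phi(Q(w))$ tends to infinity at the boundary of the simplex of weights. It therefore has a minimizer $w$ with all $w_j>0$.

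Write $Q=Q(w)$ and $\Sigma=\phi'(Q)\succeq0$. The partial derivatives of the potential at $w$ are $-g_j^T\Sigma g_j/w_j^2$, and they are all equal. Thus there is $T\ge0$ with
\begin{equation}\label{eq:stationary}
g_j^T\Sigma g_j=Tw_j^2\qquad\text{for all }j.
\end{equation}
Dividing by $w_j$ and summing gives $T=\tr(\Sigma Q)=\tr\chi(Q)$. Hence $Q$ has at most $T$ eigenvalues that are at least $t'^2$. Let $A$ be the sum of their eigenspaces. By \eqref{eq:ellipsoid}, $h_Z(u)\le t'\|u\|$ for $u\in A^\perp$, so every point of $Z$ is within $t'$ of $A$. It remains to bound $T$.

Since $\phi'(\lambda)=\chi(\lambda)/\lambda\le\chi(\lambda)/t^2$, we have
\[ \tr\Sigma\le T/t^2,\qquad \Sigma\preceq t^{-2}I,\qquad \Sigma^{1/2}Q\Sigma^{1/2}\preceq I. \]
The last inequality and \eqref{eq:ellipsoid} show that $\Sigma^{1/2}Z$ lies in the unit ball. Every $p\in P$ is within $\Delta$ of $Z$, so $\|\Sigma^{1/2}p\|\le1+\Delta/t\le2$.

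Let $u$ be a centered Gaussian vector with covariance $\Sigma$. By \eqref{eq:stationary}, $\E h_Z(u)=\kappa\sum_j\sqrt T\,w_j=\kappa\sqrt T$. On the other hand, \eqref{eq:support} and \eqref{eq:max} give
\[ \E h_Z(u)\le\E h_P(u)+\Delta\,\E\|u\|\le2\sqrt{2\ln m}+\frac\Delta t\sqrt T. \]
Since
\[ \kappa-\frac\Delta t=\frac{\kappa\eta/2}{1/\kappa+\eta/2}\ge0.225\,\eta, \]
we conclude that $T\le160\,\eta^{-2}\ln m$. The last assertion follows from the triangle inequality.
\end{proof}

\begin{rem}
No assumption relates $\Delta$ to the diameter of $P$. The matrix $\Sigma^{1/2}$ shrinks every long axis of the ellipsoid to unit length, which is why the diameter does not appear. Example \ref{ex:cross} shows that $\sqrt{\pi/2}$ cannot be lowered, even if flats of dimension $o(m)$ are allowed.
\end{rem}

\section{Locating the Generators}\label{sec:generators}

If $Z=P$, each generator of $Z$ is parallel to an edge of $P$. We first prove a stable form of this statement, and then use it to bound the rank.

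\begin{lem}\label{lem:locate}
Let $P\subset\R^d$ have at least two and at most $m$ vertices. Let $\LL$ be the union of the lines through the origin that are parallel to edges of $P$. The generators of every zonotope $Z\subset\R^d$ satisfy
\[ \sum_j\dist(g_j,\LL)\le6m^3\sqrt d\;d_P(Z). \]
\end{lem}

\begin{proof}
Put $\Delta=d_P(Z)$. We first prove the bound $2m\Delta$ when $d=2$. The lines through the origin orthogonal to the edges of $P$ cut the plane into sectors, and $h_P$ is linear on each sector. Choose at most $m$ consecutive sectors that make up a half-plane. If $a,b$ are the unit vectors bounding one of them, then $h_P(a)+h_P(b)=h_P(a+b)$, so the left side of \eqref{eq:second} is at most $4\Delta$. The lines $a^\perp$ and $b^\perp$ belong to $\LL$, so $|\ip ga|$ and $|\ip gb|$ are both at least $\dist(g,\LL)$. Every $g\notin\LL$ separates the bounding vectors of one of the chosen sectors. Summing over the sectors gives the bound.

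In general, let $G$ be a $2\times d$ matrix of independent standard Gaussians. Almost surely $G$ collapses no edge of $P$, and then each edge of $GP$ is parallel to the image of an edge of $P$. Since $d(GP,GZ)\le\|G\|\Delta$, the planar case gives
\[ \sum_j\dist(Gg_j,G\LL)\le2m\|G\|\Delta. \]
For a line $\ell\subset\LL$, the variable $\dist(Gg,G\ell)$ is distributed as $|\gamma|\dist(g,\ell)$, where $\gamma$ is a standard Gaussian. There are fewer than $m^2/2$ lines, and $\Pr(|\gamma|<m^{-2})<m^{-2}$. So for each $g$, with probability at least $1/2$, we have $\dist(Gg,G\LL)\ge m^{-2}\dist(g,\LL)$. Now take expectations and use $\E\|G\|\le\sqrt{2d}$.
\end{proof}

From now on put $K=6m^4$. This bounds the constant of Lemma \ref{lem:locate} when $d\le m$.

We reduce the rank by random sampling, as in \cite{BLM89}. To keep the error proportional to $d_P(Z)$, we sample according to the distance from $\LL$, and we preserve exactly the total length along each line of $\LL$.

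\begin{prop}\label{prop:rank}
Let $P$ have $m$ vertices, let $Z$ be a zonotope, and let $0<\eta\le1$. There is a zonotope $Z'$ in the affine hull of $P$, of rank $(m/\eta)^{O(1)}$, with $d_P(Z')\le(1+\eta)d_P(Z)$.
\end{prop}

\begin{proof}
After projecting, we may assume that the affine hull of $P$ is $\R^d$, so $d<m$. Put $\Delta=d_P(Z)$. If $\Delta=0$, then $Z=P$ has rank at most $m^2$. Otherwise use Lemma \ref{lem:locate} to write
\[ g_j=t_jv_j+y_j,\qquad t_j\ge0,\qquad\sum_j\|y_j\|\le K\Delta, \]
where the $v_j$ come from a set of at most $m^2$ unit vectors. We keep the generators with $y_j=0$. Fix an integer $n\ge m^2$, and let $\tau=K\Delta/n$.

For each $v$, order the generators with $v_j=v$ and $y_j\ne0$ by increasing $t_j/\|y_j\|$. Assign to them consecutive intervals of lengths $\|y_j\|$, which fill an interval $[0,\ell)$. On the $j$th interval put $g(s)=g_j/\|y_j\|$ and $\theta(s)=t_j/\|y_j\|$. These generators contribute to $h_Z(u)$ the amount
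\[ |\ip vu|\int_0^\ell\theta(s)\,ds+\int_0^\ell f_s(u)\,ds,\qquad\text{where } f_s(u)=|\ip{g(s)}u|-\theta(s)|\ip vu|. \]
Note that $|f_s(u)|\le\|u\|$.

For each integer $b$ with $1\le b\le\ell/\tau-1$, choose $s_b$ uniformly and independently in the block $[(b-1)\tau,b\tau)$. The blocks cover all but a length of at most $2\tau$ of $[0,\ell)$. Since $\theta$ is nondecreasing, $\tau\theta(s_b)\le\int_{b\tau}^{(b+1)\tau}\theta$. Hence
\[ T_v=\int_0^\ell\theta(s)\,ds-\tau\sum_b\theta(s_b)\ge0. \]
Replace these generators by the vectors $\tau g(s_b)$ together with $T_vv$. The new contribution to the support function is $|\ip vu|\int_0^\ell\theta+\tau\sum_bf_{s_b}(u)$.

Do this for every $v$, and let $b$ now run over all the blocks. There are at most $n$ of them. After merging parallel generators we obtain a zonotope $Z'$ of rank at most $n+m^2$, with
\[ d(Z,Z')\le2m^2\tau+\tau S,\qquad S=\max_{\|u\|\le1}\Big|\sum_b\big(f_{s_b}(u)-\E f_{s_b}(u)\big)\Big|. \]
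By symmetrization, $\E S\le2\,\E\max_{\|u\|\le1}|\sum_b\xi_bf_{s_b}(u)|$, where the $\xi_b$ are independent random signs. Fix the $s_b$. The hyperplanes $g(s_b)^\perp$ and $v^\perp$ form at most $(2n+1)^d$ regions. On each closed region, the vector $(f_{s_b}(u))_b$ is linear in $u$, so it stays in a subspace of dimension at most $d$. Its norm is at most $\sqrt n$ when $\|u\|\le1$. Choose an orthonormal basis of each of these subspaces. The maximum is then at most $\sqrt{dn}$ times the largest $|\ip\xi e|$ over all the basis vectors $e$. By \eqref{eq:max}, $\E S=O(d\sqrt{n\log n})$. So some choice of the $s_b$ gives
\[ d(Z,Z')\le K\Delta\cdot O\big(m^2/n+m\sqrt{(\log n)/n}\big), \]
which is at most $\eta\Delta$ for a suitable $n=(m/\eta)^{O(1)}$.
\end{proof}

\section{Counting Vertices}\label{sec:vertices}

We now show that the bounds obtained so far have the right form. The first construction will be used again in the hardness proof.

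\begin{defn}\label{def:ZX}
Put $\rho=1/(1+\kappa)$, so that $1-\rho=\rho\kappa=1/\alpha_*$. For a random vector $X\in\{\pm1\}^d$ with $\E XX^T=I$, define
\[ Z_X=\{\rho\,\E[\sigma(X)X] : \sigma\colon\{\pm1\}^d\to[-1,1]\}. \]
This is a zonotope with support function $\rho\,\E|\ip Xu|\le\rho\|u\|$.
\end{defn}

If $y$ is a unit vector such that $\ip Xy=\pm1$ always, then taking $\sigma(X)=\pm\ip Xy$ gives
\begin{equation}\label{eq:reach}
\pm\rho y\in Z_X,\qquad\text{and so}\qquad\dist(\pm y,Z_X)\le1/\alpha_*.
\end{equation}

\begin{exmp}\label{ex:cross}
Let $P=\Conv(\pm e_1,\dots,\pm e_d)$, so $m=2d$, and let $X$ be uniform on $\{\pm1\}^d$. By \cite{Gol10}, a sum of independent centered variables $\xi_i$ with total variance $1$ has Wasserstein distance at most $\sum_i\E|\xi_i|^3$ from a standard Gaussian. Thus $\E|\ip Xu|\le\kappa\|u\|+\|u\|_\infty$, and
\[ h_{Z_X}(u)\le\|u\|/\alpha_*+h_P(u). \]
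Together with \eqref{eq:reach} for $y=e_i$, this gives $\delta(P)\le d_P(Z_X)\le1/\alpha_*$.

Now let $Z$ be $\alpha$-optimal with $\alpha<\alpha_*$, and let $F$ be its linear span. Then
\[ d-\dim F=\sum_i\dist(e_i,F)^2\le(\alpha/\alpha_*)^2d. \]
So $\dim Z=\Omega(m)$, and $Z$ has $2^{\Omega(m)}$ vertices by \eqref{eq:count}. The same identity shows that every flat of dimension $o(d)$ is at distance at least $(1-o(1))\rho$ from some point $\rho e_i\in Z_X$. Since $\rho\ge\sqrt{\pi/2}\,d_P(Z_X)$, the constant in Theorem \ref{thm:flat} is sharp.
\end{exmp}

Above the threshold, one might hope for a zonotope with polynomially many vertices. To rule this out, we need a lower bound on the number of regions that survives perturbation of the generators.

\begin{lem}\label{lem:regions}
Let $S$ be a nonempty finite set of pairwise nonparallel nonzero vectors, and suppose that the hyperplanes $x^\perp$, $x\in S$, form $R$ regions. Then $S$ has at most $R^2(\log_2R)^k$ linearly independent ordered $k$-tuples.
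\end{lem}

\begin{proof}
The initial segments of such a tuple span a flag $0=F_0\subset F_1\subset\dots\subset F_k$. We count the flags, and then the tuples for each flag.

For a subspace $F$ spanned by elements of $S$, let $R(F)$ be the number of regions of the arrangement induced on $F^\perp$. Then $1\le R(F)\le R$. The hyperplanes of this arrangement are the spaces $F'^\perp$, where $F'$ is spanned by $F$ and one element of $S\setminus F$. So the adjacency graph of its regions has $\sum_{F'}R(F')$ edges. Sign vectors embed this graph in a hypercube, and a subgraph of a hypercube with $q$ vertices has at most $\frac12q\log_2q$ edges. Hence $\sum_{F'}R(F')\le R(F)\log_2R$. Iterating from $F_0$, we find at most $R(\log_2R)^k$ flags.

A given flag comes from $n_1\cdots n_k$ tuples, where $n_i=|S\cap(F_i\setminus F_{i-1})|$. Take any region of the arrangement defined by $S\cap F_{i-1}$, and a line through a generic point of it in the direction $F_i\cap F_{i-1}^\perp$. This line stays in the region. It meets the $n_i$ new hyperplanes at distinct points, because their normals are pairwise nonparallel. So these hyperplanes multiply the number of regions by at least $n_i+1$. Therefore $n_1\cdots n_k\le R$.
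\end{proof}

\begin{prop}\label{prop:lower}
For every $\alpha\ge1$ and $k\ge2$, there is a polytope $P\subset\R^{k+2}$ with at most $(2k+1)2^k$ vertices such that every $\alpha$-optimal zonotope has at least $2^{k^2/2-k\log_2k}$ vertices.
\end{prop}

\begin{proof}
Let $n=2^k$, and let $M>n$ be an integer. We keep $k$ and $\alpha$ fixed and let $M\to\infty$. Define
\[ x_{st}=(M,\;sM+t,\;e_s)\in\R\times\R\times\R^k\qquad(1\le s\le k,\ 1\le t\le n), \]
and let $Y=\sum_{s,t}[-x_{st},x_{st}]$. Let $P\subset Y$ be the convex hull of the points $\sum\sigma_{st}x_{st}$ for two kinds of sign patterns $\sigma$. The first kind depends only on $s$. The second kind changes at most once along the lexicographic order of the pairs $(s,t)$. There are at most $2^k+2kn=(2k+1)2^k$ such patterns.

We claim that $d(P,Y)\to0$. For a unit vector $u=(a,b,w)$ we have
\[ \ip{x_{st}}u=M(a+sb)+w_s+tb. \]
Consecutive terms of this sequence differ by $b$ or by $(M-n+1)b+w_{s+1}-w_s$. If $|b|\ge2/(M-n)$, the sequence is monotone, and a pattern of the second kind gives $h_P(u)=h_Y(u)$. Otherwise, the pattern $\sigma_{st}=\sign(M(a+sb)+w_s)$, with $\sign0=1$, loses at most $2n|b|$ in each term. Thus $d(P,Y)\le4kn^2/(M-n)$.

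Let $Z$ be $\alpha$-optimal. Then $d(Y,Z)\le(\alpha+1)d(P,Y)=o(1)$, uniformly in $Z$. Apply Lemma \ref{lem:locate} to the polytope $Y$, which has at most $2^{kn}$ vertices. It assigns to each generator of $Z$ a pair $(s,t)$ and a decomposition $g_j=\lambda_jx_{st}+y_j$, with $\sum_j\|y_j\|=o(1)$. Let $\omega_{st}$ be the sum of $|\lambda_j|$ over the generators assigned to $(s,t)$. Then a translate of $\sum\omega_{st}[-x_{st},x_{st}]$ is within $o(1)$ of $Y$.

The two vectors $u_\pm=(-(sM+t\pm\frac12)/M,\,1,\,0)$ have bounded norm. The only generator of $Y$ that separates them is $x_{st}$, and $\ip{x_{st}}{u_\pm}=\mp\frac12$. Comparing \eqref{eq:second} for the two zonotopes gives $\omega_{st}=1+o(1)$. So some generator assigned to $(s,t)$ has $\|y_j\|/|\lambda_j|=o(1)$. That is, $Z$ has a generator parallel to a vector $x_{st}'=x_{st}+o(1)$.

The ratio of the second coordinate of $x'_{st}$ to the first is $s+(t+o(1))/M$, so these vectors are pairwise nonparallel for large $M$. Their last $k$ coordinates show that all $n^k$ tuples $(x'_{1t_1},\dots,x'_{kt_k})$ are linearly independent. By Lemma \ref{lem:regions}, the number $R$ of vertices of $Z$ satisfies $2^{k^2}\le R^2(\log_2R)^k$. Either $\log_2R\ge k^2$, or this inequality gives $2\log_2R\ge k^2-2k\log_2k$.
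\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
If $\delta(P)=0$, take $Z=P$. Otherwise, choose $\eta>0$ small in terms of $\alpha$, and apply Proposition \ref{prop:rank} to a $(1+\eta)$-optimal zonotope. The result is $(1+\eta)^2$-optimal, and it has rank $m^{O(1)}$ and dimension less than $m$. If $\alpha>\alpha_*$, project it onto the flat of Theorem \ref{thm:flat}. This does not increase the rank, and it gives an $(\alpha_*+\eta)(1+\eta)^2$-optimal zonotope of dimension $O(\log m)$. Both upper bounds on $\nu_\alpha(m)$ now follow from \eqref{eq:count}. The lower bounds follow from Example \ref{ex:cross} with $d=\lfloor m/2\rfloor$, and from Proposition \ref{prop:lower} with the largest $k$ such that $(2k+1)2^k\le m$.
\end{proof}

\section{Optimizing $d_P$}\label{sec:alg}

The flat in Theorem \ref{thm:flat} depends on a zonotope that we do not know. We first replace it by a subspace spanned by vertices of $P$, and then optimize globally inside that subspace. In this section we translate $P$ so that one vertex is the origin, and $\eta\in(0,1]$ is a fixed rational number.

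\subsection{Subspace finding}

The first lemma is a form of the maximal volume principle from low-rank approximation; see \cite{GT01}.

\begin{lem}\label{lem:volume}
Given $P$ and $r\ge1$, one can find in polynomial time a nonzero subspace $E$, spanned by at most $r$ vertices, with the following property. If every point of $P$ is within $\Delta$ of some fixed subspace of dimension at most $k\le r$, then
\[ \dist(p,E)\le(1+\eta)\frac{r+1}{r+1-k}\,\Delta\qquad\text{for all }p\in P. \]
\end{lem}

\begin{proof}
If $\dim P\le r$, take the span of $P$. Otherwise start from $r$ linearly independent vertices. Exchange one vertex at a time for as long as this increases the volume of their parallelepiped by a factor greater than $1+\eta$. The squared volumes are positive rationals of polynomial size, so this stops after polynomially many steps. Let $E$ be the span of the final vertices $a_1,\dots,a_r$.

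Let $a_0\notin E$ be a vertex. Let $H$ be the matrix with columns $a_0,\dots,a_r$, and let $\sigma_1\ge\dots\ge\sigma_{r+1}>0$ be its singular values. Let $b_i$ be the distance from $a_i$ to the span of the other columns. The product of $b_i$ and the volume spanned by the other columns does not depend on $i$. So the stopping rule gives $b_i\ge b_0/(1+\eta)$. By the Eckart--Young theorem, $\sum_{i>k}\sigma_i^2\le(r+1)\Delta^2$. Therefore
\[ \frac{(r+1)(1+\eta)^2}{b_0^2}\ge\sum_ib_i^{-2}=\tr\big((H^TH)^{-1}\big)\ge\sum_{i>k}\sigma_i^{-2}\ge\frac{(r+1-k)^2}{(r+1)\Delta^2}. \]
This is the required bound on $b_0=\dist(a_0,E)$. It extends from the vertices to $P$ by convexity.
\end{proof}

We next enlarge $E$ greedily, in the spirit of the coreset arguments of \cite{BHI02,SV12}. The choice of vertices depends on $Z$, but the algorithm can try every choice.

\begin{lem}\label{lem:subspace}
Let $Z$ be a zonotope of dimension at most $k$, where $k\ge1$. There is a nonzero subspace $E$, spanned by $O(k/\eta^2)$ vertices of $P$, with $d_P(\pi_EZ)\le(1+\eta)d_P(Z)$.
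\end{lem}

\begin{proof}
Let $\Delta=d_P(Z)$ and let $F$ be the linear span of $Z$, so $\dim F\le k+1$. Apply Lemma \ref{lem:volume} with $r=2k+2$ and with $\frac12$ in place of $\eta$. We get a subspace $E_0$ within $3\Delta$ of every point of $P$, and hence within $4\Delta$ of every point of $Z$. Let $F'=\pi_{E_0^\perp}F$.

Start with $E=E_0$, and write $x'=x-\pi_Ex$ for the current $E$. While some vertex $p$ has $\|\pi_{F'}p'\|>\eta\Delta/4$, add $p$ to $E$. The new unit direction $e=p'/\|p'\|$ satisfies $\|\pi_{F'}e\|>\eta/12$. These directions are orthonormal, so the sum of the numbers $\|\pi_{F'}e\|^2$ is at most $\dim F'$. The process therefore stops within $144(k+1)/\eta^2$ steps.

At the end, $\|\pi_{F'}p'\|\le\eta\Delta/4$ for every $p\in P$. For $z\in Z$, the vector $\pi_{E_0^\perp}z$ lies in $F'$ and has norm at most $4\Delta$. Thus $\ip{p'}z=\ip{p'}{\pi_{E_0^\perp}z}\le\eta\Delta^2$, and
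\[ \|p-\pi_Ez\|^2=\|p-z\|^2+2\ip{p'}z-\|z'\|^2\le\|p-z\|^2+2\eta\Delta^2. \]
This holds for all $p\in P$ and $z\in Z$, so $d_P(\pi_EZ)^2\le(1+2\eta)\Delta^2$.
\end{proof}

\subsection{Optimizing in a subspace}

The optimal distance can be exponentially smaller than the diameter of $P$, so a uniform net of generator directions would be too large. Lemma \ref{lem:locate} lets us use a set of directions that is fine only near differences of vertices.

\begin{prop}\label{prop:solver}
Let $E$ be a subspace of dimension $r\ge1$ spanned by vertices of $P$, let $\Delta>0$ be rational, and let $N$ be the bit length of $(P,\Delta)$. There is a procedure running in time $N^{O(r)}$ that either fails or returns a zonotope $Z\subset E$ with $d_P(Z)\le(1+\eta)\Delta$. It does not fail if some zonotope $Z^*\subset E$ has $d_P(Z^*)\le\Delta$. The same holds with both $Z$ and $Z^*$ of rank at most $n$, in time $N^{O(rn)}$.
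\end{prop}

\begin{proof}
Put $W=4K\Delta$ and $\epsilon=1/\lceil28K/\eta\rceil$, so that $7\epsilon W\le\eta\Delta$. The nets and grids below are built from a rational orthogonal basis of $E$ with lengths in $[1,2]$.

\emph{Candidate generators.} Let $V$ consist of the nonzero vectors $\pi_E(p-q)$, for vertices $p,q$ of $P$, each scaled by a power of two to have length in $[1,2]$. Let $Y$ be a rational $\epsilon$-net contained in the unit ball of $E$, of size $(r/\epsilon)^{O(r)}$. Choose a power of two $\Lambda$, of polynomial bit length, with $\Lambda\Delta\ge r(\max_{p\in P}\|p\|+\Delta)$. Define
\[ \XX=\{\lambda v+y:\ \lambda\in\{0,1,2,4,\dots,\Lambda\},\ v\in V,\ y\in Y\}. \]
This set has $N^{O(r)}$ elements. We consider the zonotopes
\[ Z(c,w)=c+\sum_{x\in\XX}w_x[-x,x],\qquad c\in E,\quad w_x\ge0,\quad\sum_xw_x\le W. \]

Suppose that $Z^*$ exists, with nonzero generators $g_j$. We claim that some $Z(c,w)$, with the same center and no more nonzero generators, is within $\epsilon W$ of $Z^*$. Since $d(\pi_EP,Z^*)\le\Delta$, Lemma \ref{lem:locate} gives orthogonal decompositions $g_j=t_jv_j+y_j$ with $v_j\in V$, $t_j\ge0$ and $\sum\|y_j\|\le K\Delta$. Summing the half-widths of $Z^*$ over an orthonormal basis of $E$ gives $\sum t_j\le\sum\|g_j\|\le\Lambda\Delta$.

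If $t_j<\|y_j\|$, put $\lambda_j=0$ and $w_j=3\|y_j\|$. Otherwise, let $\lambda_j\ge1$ be the largest allowed value with $\lambda_j\|y_j\|\le t_j$, and put $w_j=t_j/\lambda_j$. In both cases
\[ \|g_j/w_j-\lambda_jv_j\|\le1\qquad\text{and}\qquad w_j\le3\|y_j\|+t_j/\Lambda. \]
So $\sum w_j\le W$, and each $g_j/w_j$ is within $\epsilon$ of a point of $\XX$. This proves the claim.

\emph{Test points.} The zonotope $Z(c,w)$ can have too many vertices to list, so we use a smaller set of its points. Cut $E$ by the affine hyperplanes
\[ \lambda\ip vu=i\epsilon\qquad(\lambda\in\{1,2,4,\dots,\Lambda\},\ v\in V,\ i\in\mathbb Z,\ |i\epsilon|\le2). \]
Add grid hyperplanes so that every region whose closure meets the unit ball has diameter at most $\epsilon$. This takes $N^{O(1)}$ hyperplanes in total, so there are $N^{O(r)}$ regions. Let $U$ contain one rational point from each region. It can be computed by inserting the hyperplanes one at a time and solving linear programs. For $u'\in U$ define
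\[ z_{u'}=c+\sum_xw_x\sign(\ip x{u'})\,x\ \in Z(c,w). \]

Let $u\in E$ be a unit vector, and let $u'\in U$ represent a region whose closure contains $u$. Suppose that $x=\lambda v+y$ has $\sign(\ip x{u'})\ip xu\ne|\ip xu|$. Then $\ip x{u''}=0$ for some $u''\in[u,u']$, and $|\lambda\ip v{u''}|=|\ip y{u''}|<2$. If $\lambda\neq0$, the region must therefore lie between two consecutive hyperplanes belonging to $(\lambda,v)$. In any case $\lambda\ip v\cdot$ varies by at most $\epsilon$ on the region, and so does $\ip y\cdot$. Hence $|\ip xu|=|\ip x{u-u''}|\le2\epsilon$. It follows that $h_{Z(c,w)}(u)\le\ip{z_{u'}}u+4\epsilon W$. Thus every point of $Z(c,w)$ is within $4\epsilon W$ of $\Conv\{z_{u'}:u'\in U\}$.

\emph{The convex program.} For each vertex $p$ of $P$, introduce variables $a_{px}$ with $|a_{px}|\le w_x$. Set
\[ f(c,w,a)=\max\Big(\max_p\Big\|p-c-\sum_xa_{px}x\Big\|,\ \max_{u'\in U}\dist(z_{u'},P)\Big). \]
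Each $z_{u'}$ is linear in $(c,w)$, so $f$ is convex and Lipschitz. It can be evaluated to any accuracy by convex quadratic programming. By the previous paragraph, for every feasible $a$,
\[ \min_{a'}f(c,w,a')\le d_P(Z(c,w))\le f(c,w,a)+4\epsilon W. \]

Restrict $c$ to a rational box containing the $\Delta$-neighborhood of $P$. The feasible set is then an explicit rational polytope. The ellipsoid method \cite[Chapter 4]{GLS88} minimizes a convex Lipschitz function over such a set in time polynomial in the size of the data and the number of bits of accuracy. So in time $N^{O(r)}$ we find a feasible $(c,w,a)$ and a rational $\bar f$ with
\[ f(c,w,a)\le\bar f\le\min f+2\epsilon W. \]
Return $Z(c,w)$ if $\bar f\le\Delta+3\epsilon W$, and fail otherwise. A returned zonotope has $d_P\le\Delta+7\epsilon W\le(1+\eta)\Delta$. If $Z^*$ exists, the claim gives $\min f\le\Delta+\epsilon W$, so the procedure does not fail.

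For rank at most $n$, solve the program once for each subset of at most $n$ elements of $\XX$, with $w$ supported on that subset.
\end{proof}

\subsection{The algorithm}

Algorithm \ref{alg:main} combines the two steps. It competes with all zonotopes of dimension at most $k$, wherever they lie in $\R^d$.

\begin{algorithm}[ht]
\caption{Global search over zonotopes of small dimension}\label{alg:main}
\begin{algorithmic}[1]
\Require A polytope $P$ with a vertex at the origin, integers $k,b\ge1$, and optionally a rank bound $n$.
\Ensure A zonotope $Z$ and a number $D\ge d_P(Z)$.
\State $\Delta\gets2^{-b-1}$
\Loop
\For{each nonzero $E$ spanned by $O(k/\eta^2)$ vertices, as in Lemma \ref{lem:subspace}}
\State run the procedure of Proposition \ref{prop:solver} on $(E,\Delta)$, with rank bound $n$ if given
\If{it returns a zonotope $Z$}
\State \Return $Z$ and $D=(1+\eta)\Delta$
\EndIf
\EndFor
\State $\Delta\gets(1+\eta)\Delta$
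\EndLoop
\end{algorithmic}
\end{algorithm}

Let $Z^*$ be any zonotope of dimension at most $k$, and of rank at most $n$ if $n$ is given. By Lemma \ref{lem:subspace} and Proposition \ref{prop:solver}, the algorithm stops no later than the first round with $\Delta\ge(1+\eta)d_P(Z^*)$. Therefore
\begin{equation}\label{eq:guarantee}
d_P(Z)\le D\le\max\big(2^{-b},\,(1+\eta)^3d_P(Z^*)\big).
\end{equation}
Taking $Z^*=\{0\}$ shows that there are polynomially many rounds in $N+b$. Each round examines $m^{O(k)}$ subspaces of dimension $O(k)$. The total time is thus $(N+b)^{O(k)}$, or $(N+b)^{O(kn)}$ with a rank bound.

\section{Complexity Analysis and Hardness}\label{sec:complexity}

\subsection{Upper bounds}

To remove the term $2^{-b}$ from \eqref{eq:guarantee}, we need to know how small a positive $\delta(P)$ can be.

\begin{lem}\label{lem:gap}
If the rational polytope $P$ is not a zonotope, then $\delta(P)\ge2^{-N^{O(1)}}$.
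\end{lem}

\begin{proof}
Let $v$ range over the nonzero differences of vertices of $P$, and consider
\[ \mu=\min_{c\in\R^d,\ w\ge0}\ \max_{u\in[-1,1]^d}\Big|h_P(u)-\ip cu-\sum_vw_v|\ip vu|\Big|. \]
The hyperplanes $v^\perp$ cut the cube into cells, on each of which the expression inside the outer absolute value is linear in $u$. So only the vertices of these cells matter. Hence $\mu$ is the value of a linear program with polynomially many variables, in which each constraint has polynomial bit length. Such a value has polynomial bit length, regardless of the number of constraints. It is attained, and it is positive because $P$ is not a zonotope. Finally, moving the generators of any zonotope onto $\LL$ and using Lemma \ref{lem:locate} gives $\mu\le\sqrt d\,(1+6m^3\sqrt d)\,\delta(P)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For (1), first use the polynomial-time algorithm of \cite{DP22} to test whether $P$ is a zonotope. If it is, return it with $D=0$. Otherwise choose $\alpha'>\alpha_*$ and $\eta$ with $(1+\eta)^3\alpha'\le\alpha$. By Theorem \ref{thm:size}, there is an $\alpha'$-optimal zonotope of dimension at most $k=O(\log m)$. By Lemma \ref{lem:gap}, we can take $b=N^{O(1)}$ with $2^{-b}\le\delta(P)$. Now run Algorithm \ref{alg:main} and apply \eqref{eq:guarantee}.

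For (2), a zonotope of rank at most $n$ has dimension at most $n$. Run Algorithm \ref{alg:main} with $k=n$ and rank bound $n$.

For (3), Theorem \ref{thm:size} shows that $P$ lies within $2.255\,\delta(P)$ of a subspace of dimension $O(\log m)$. Apply Lemma \ref{lem:volume} with $\eta$ a small constant and $r$ a large constant multiple of $\log m$. It gives $E$ with $\dist(p,E)\le2.26\,\delta(P)$ for all $p\in P$. Projection does not increase Hausdorff distance or rank, so a zonotope $Z$ as in the statement has $d(\pi_EP,Z)\le\delta_n(P)$. By the Pythagorean theorem,
\[ d_P(Z)^2\le\delta_n(P)^2+2.26^2\,\delta(P)^2\le\big(\tfrac52\delta_n(P)\big)^2.\qedhere \]
\end{proof}

\subsection{Hardness of approximation}

Example \ref{ex:cross} used an isotropic random vector whose inner product with every vertex is $\pm1$. We now build a polytope for which the existence of such a vector encodes satisfiability. The covariance must equal $I$ whatever the satisfying assignment is. We arrange this by splitting each variable into random shares, an idea taken from private circuits \cite{ISW03}.

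Call a random vector $X\in\{\pm1\}^d$ \emph{local} if its coordinates are functions of independent random bits, with each coordinate depending on $O(1)$ bits and each bit affecting $O(1)$ coordinates. All implied constants in this subsection are absolute.

\begin{lem}\label{lem:encode}
There is a constant $\epsilon_0\in(0,1)$ for which the following two cases are NP-hard to distinguish. The input is a list of rational unit vectors $y_1,\dots,y_M\in\R^d$ that includes the standard basis. Each has $\|y_i\|_1\le5/2$, and each coordinate is nonzero in $O(1)$ of them.
\begin{enumerate}
\item[(Yes)] There is a local $X\in\{\pm1\}^d$ with $\E X=0$ and $\E XX^T=I$, such that always $\ip X{y_i}=\pm1$ for all $i$.
\item[(No)] Every $g\in\R^d$ satisfies
\begin{equation}\label{eq:no}
\frac1M\sum_i|\ip g{y_i}|\le(1-\epsilon_0)\Big(\frac1M\sum_i\ip g{y_i}^2\Big)^{1/2}.
\end{equation}
\end{enumerate}
\end{lem}

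\begin{proof}
Consider CNF formulas with three distinct variables in each clause and five occurrences of each variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses \cite{Fei98}. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the equations $(1+\ell_1)(1+\ell_2)=z$ and $z(1+\ell_3)=0$ over $\mathbb F_2$, with a new variable $z$. A constant gap remains. Each equation now prescribes the sum of one product $x\tilde x$ of distinct variables and at most three single variables.

\emph{Wires and constraints.} We introduce $\mathbb F_2$-valued unknowns called wires. A \emph{parity constraint} prescribes the sum of four distinct wires. Represent each variable $x$ as a sum $x_1+x_2+x_3+x_4$ of four wires, and call $x_1+x_2$ and $x_3+x_4$ its halves.

Take an equation with product $x\tilde x$. For each of the four pairs consisting of a half $\xi$ of $x$ and a half $\zeta$ of $\tilde x$, introduce new wires $a_1,\dots,a_7$ with
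\begin{gather*}
a_1+a_2=\xi,\qquad a_1+a_3=\zeta,\qquad a_1+a_2+a_3+a_4=0,\\
\maj(a_1,a_2,a_3)+a_5+a_6+a_7=0.
\end{gather*}
The first three are parity constraints. Since $(a_1+a_2)(a_1+a_3)=a_1+\maj(a_1,a_2,a_3)$, the constraints imply $\xi\zeta=a_1+a_5+a_6+a_7$. So the equation now prescribes a sum $w_1+\dots+w_s$ of distinct wires, where $s\in\{16,20,24,28\}$.

To break up this sum, introduce new wires $\mu_0,\dots,\mu_s$ and rewrite it as the sum of the list
\[ \mu_0,\ w_1,\mu_1,\ w_2,\mu_2,\ \dots,\ w_s,\mu_s,\ \mu_0,\mu_1,\dots,\mu_s, \]
which has $3s+2$ entries. Introduce a wire for each of the partial sums of lengths $3,5,\dots,3s-1$. Parity constraints express the first of these by the first three entries, and each later one by its predecessor and two entries. A final parity constraint gives the last partial sum and the last three entries the prescribed total. If all constraints of an equation hold, then so does the equation.

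\emph{The vectors.} Index the coordinates of $\R^d$ by the wires, and encode the value of a wire $a$ as $X_a=(-1)^a$. The list $y_1,\dots,y_M$ consists of all the $e_a$ and one vector for each constraint. A sum of four signs is $\pm2$ exactly when their product is $-1$, and otherwise it is $0$ or $\pm4$. Accordingly, for a parity constraint $a_1+a_2+a_3+a_4=\beta$ we take
\[ y=\tfrac12\big(e_{a_1}+e_{a_2}+e_{a_3}-(-1)^\beta e_{a_4}\big). \]
Then $\ip Xy$ is an integer, and it is $\pm1$ exactly when the constraint holds. If $\beta=0$ and the constraint holds, then $\ip Xy=(-1)^{\maj(a_1,a_2,a_3)}$. For a majority constraint we take $\frac12(y+e_{a_5}+e_{a_6}-e_{a_7})$, where $y$ belongs to the accompanying constraint $a_1+a_2+a_3+a_4=0$. Provided the accompanying constraint holds, this vector tests the majority constraint in the same way. The list has the stated norm and sparsity properties.

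\emph{Satisfiable formulas.} Fix a satisfying assignment. Choose independently and uniformly three of the four wires of each variable, all wires $a_1,a_5,a_6$, and all wires $\mu_i$. Call these the free bits. The assignment and the constraints determine the other wires, and all constraints hold. The resulting $X$ is local.

We check that the wires are uniform and pairwise independent. Divide them into groups, listed in this order: the quadruples of the variables, the quadruples $(a_1,\dots,a_4)$, the triples $(a_5,a_6,a_7)$, and for each equation its $\mu_i$ together with its partial sums. Every wire is a nonzero linear form in the free bits of its own group, plus a function of earlier groups. So it is uniform and independent of all earlier groups.

Within a group, it suffices to show that the sum of any two distinct wires is uniform. In $(a_1,\dots,a_4)$ such a sum is $\xi$, $\zeta$ or $\xi+\zeta$, and these are uniform because $x$ and $\tilde x$ are distinct variables. In every other group the linear forms are distinct. For the partial sums they are $\mu_0+\dots+\mu_i$ with $1\le i\le s$, and $\mu_i+\dots+\mu_s$ with $i=2,4,\dots,s-2$. Hence $\E X=0$ and $\E XX^T=I$.

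\emph{Formulas far from satisfiable.} Scale $g\ne0$ so that $\frac1M\sum\ip g{y_i}^2=1$, and give the wires the values $X_a=\sign g_a$. Call $y_i$ \emph{good} if $\big||\ip g{y_i}|-1\big|<\frac14$. Attach to each equation the vectors of its constraints and the basis vectors of all wires in those constraints.

Suppose that all vectors attached to an equation are good. For each of them, $|\ip{X-g}{y_i}|<\frac14\cdot\frac52$, so $|\ip X{y_i}|$ is within $\frac78$ of $1$. By integrality the parity constraints hold, and then so do the majority constraints. So the equation holds.

A fixed fraction of the equations fail, each vector is attached to $O(1)$ equations, and $M$ is at most a constant times the number of equations. Thus a fixed fraction of the $y_i$ are not good. For some constant $\epsilon_0>0$ we get
\[ 2\epsilon_0\le\frac1M\sum_i\big(|\ip g{y_i}|-1\big)^2=2-\frac2M\sum_i|\ip g{y_i}|, \]
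which is \eqref{eq:no}.
\end{proof}

We will use the central limit theorem for locally dependent sums \cite[Section 3.2]{Ros11}. If centered variables $\xi_i$ have a dependency graph of bounded degree, and their sum has variance $1$, then its Wasserstein distance from a standard Gaussian is $O\big(\sum\E|\xi_i|^3+(\sum\E\xi_i^4)^{1/2}\big)$. For $X$ as in the Yes case, this gives a constant $C$ with
\begin{equation}\label{eq:clt}
\E|\ip Xu|\le\kappa\|u\|+C\|u\|_\infty\qquad\text{for all }u.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Define $\eta>0$ by
\[ \frac1{\alpha_*}+4\eta=\frac1{1+(1-\epsilon_0)/\kappa}, \]
and fix an integer $q$ with $C/\sqrt q\le\eta^2$. Given an instance of Lemma \ref{lem:encode}, consider the vectors in $\R^d$ of norm at most $\frac25$ with at most $q$ nonzero coordinates. Let $\mathcal N$ be a rational $\eta$-net contained in this set, of size $O(d^q)$. Define
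\[ P=\Conv\big(\{\pm y_1,\dots,\pm y_M\}\cup\mathcal N\big). \]
Its vertices can be listed in polynomial time.

In the Yes case we claim that $d_P(Z_X)\le1/\alpha_*+2\eta$. By \eqref{eq:reach}, each $\pm y_i$ is within $1/\alpha_*$ of $Z_X$. So is each point of $\mathcal N$, since $0\in Z_X$ and $\frac25<1/\alpha_*$. Conversely, let $z\in Z_X$, so $\|z\|\le\rho<1$. Write $z=z_1+z_2$, where $z_1$ keeps the $q$ coordinates of largest absolute value. Then $\|z_2\|_\infty\le1/\sqrt q$, and \eqref{eq:clt} gives
\[ \|z_2\|^2=\ip z{z_2}\le h_{Z_X}(z_2)\le\|z_2\|/\alpha_*+\eta^2. \]
Hence $\|z_2\|\le1/\alpha_*+\eta$. If $\|z_1\|\le\frac25$, then $z_1$ is within $\eta$ of $\mathcal N$, which gives the required bound on $\dist(z,P)$. Otherwise $\hat z=\frac25z_1/\|z_1\|$ is within $\eta$ of $\mathcal N$, and
\[ \|z-\hat z\|^2=\|z\|^2-\tfrac45\|z_1\|+\tfrac4{25}\le\rho^2-\tfrac4{25}<0.15<1/\alpha_*^2. \]
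This proves the claim.

Now let $Z$ be any zonotope whose generators all satisfy \eqref{eq:no}, and put $\Delta=d_P(Z)$. Since $\pm y_i\in P$,
\[ \sum_j|\ip{g_j}{y_i}|=\tfrac12\big(h_Z(y_i)+h_Z(-y_i)\big)\ge1-\Delta\qquad\text{for all }i. \]
Let $u=M^{-1/2}\sum_i\gamma_iy_i$, with independent standard Gaussians $\gamma_i$. Then
\[ \E h_Z(u)=\kappa\sum_j\Big(\frac1M\sum_i\ip{g_j}{y_i}^2\Big)^{1/2}\ge\frac{\kappa(1-\Delta)}{1-\epsilon_0}. \]
On the other hand, $\E\|u\|\le1$, each coordinate of $u$ has variance $O(1/M)$, and the vertices of $P$ have bounded $\ell_1$ norm. By \eqref{eq:support} and \eqref{eq:max},
\[ \E h_Z(u)\le\Delta+\E h_P(u)\le\Delta+O\big(\sqrt{(\log M)/M}\big). \]
Comparing the two bounds gives $\Delta\ge1/\alpha_*+3\eta$ once $M$ exceeds an absolute constant. We may assume that it does, by starting from several disjoint copies of the formula.

Choose $\alpha_0>1$ with $\alpha_0(1/\alpha_*+2\eta)<1/\alpha_*+3\eta$. In the No case the last bound applies to every zonotope. So any number between $\delta(P)$ and $\alpha_0\delta(P)$ distinguishes the two cases. An $\alpha_0$-optimal zonotope also distinguishes them, with no need to evaluate $d_P$. In the Yes case one of its generators must violate \eqref{eq:no}, in the No case none can, and \eqref{eq:no} can be checked in polynomial time.
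\end{proof}

\begin{rem}
We have proved that $\alpha_*$ is a threshold for dimension and for the number of vertices. We have not proved that it is a threshold for computation, since an algorithm can return the generators of a zonotope with exponentially many vertices. Unless NP has quasi-polynomial algorithms, the infimum of the factors achievable in quasi-polynomial time lies between $\alpha_0$ and $\alpha_*$. We also leave open whether some constant factor is achievable in polynomial time. By Proposition \ref{prop:lower}, such an algorithm could not list the vertices of its output.
\end{rem}

\end{document}
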